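# Look K Steps Ahead, Take the K-th Root of the Horizon!

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) must allow for transitions that never appeared in the data. Lookahead pessimism softens this requirement by using knowledge of where an action can lead. We determine what that knowledge is worth in finite discounted MDPs with known rewards, independent samples, and known *lookahead sets* that contain the true successors.

Our main result is a *root law*. Fix any such MDP and let the effective horizon $H$ grow. For all but finitely many targets $v$, the number of samples needed to certify a policy of normalized value $v$ is bounded, infinite, or $\Theta(H^{1/K})$ for an integer $K$. Every $K$ occurs, and one algorithm attains the optimal order on every MDP without knowing $K$.

We also prove a finite-sample version. Suppose a policy recovers in expected time $\tau$ from any $K-1$ transitions that the lookahead sets allow but the true dynamics do not, and that its normalized value varies by at most $\sigma/H$ over the states involved. With lookahead sets of bounded size, $\widetilde O(\sigma/\varepsilon^2+\tau(H/(\tau\varepsilon))^{1/K})$ samples of its action at each of those states suffice to match it within $\varepsilon$. This is minimax optimal up to logarithms when $\varepsilon\le1/100$ and $36^K\tau\varepsilon\le H$. Without the lookahead sets, the same class requires $\Omega(H/\varepsilon)$ samples.

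## 1 Introduction

A transition that is absent from $n$ samples may still have probability about $1/n$. Over $H\gg n$ steps, it may then occur many times. A learner that knows nothing about its destination has to treat it as fatal, like the transitions that the pessimistic MDP (P-MDP) of Kidambi et al. [2020] sends to an absorbing state.

Known sample complexity bounds reflect this obstacle. For values normalized to $[0,1]$, the minimax rate is linear in $H$, both with a generative model [Azar et al., 2013] and under single-policy coverage [Li et al., 2024]. Span-based bounds remove $H$ under recurrence conditions [Zurek and Chen, 2024, Zurek et al., 2025]. They do not help when some policies leak slowly into a state of irreversible failure.

Wang, Ye, Murphy and Chen [2024] proposed a way around premature truncation. Their lookahead pessimistic MDP (LP-MDP) follows an uncertain transition for up to $K$ steps, through sets assumed to contain the true successors. They show that their performance guarantee is monotone in $K$. However, the guarantee needs the true estimation error $\xi$ as an input. It also contains a term of order $H\xi$ for every $K$, which calls for about $H^2$ samples when $\xi\approx n^{-1/2}$. This leaves a basic question open: *how much data does looking ahead save?*

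For intuition, consider a robot working $K$ cells from a cliff. The data contain no slips. They do show that the robot walks back to its post from each of the cells in between. Without further knowledge, the next slip could be fatal, so the data support a horizon of about $n$. Now suppose we know that a slip moves the robot by only one cell. A fall then takes $K$ slips before a return, and the same data support a horizon of about $n^K$. We show that this scaling is the general rule in finite MDPs.

**Main Contributions:**

- We characterize the best certifiable value for every finite MDP, horizon and pattern of sample counts, up to an additive $\varepsilon$ and a sample factor that does not depend on $H$. It is the value of a game in which nature moves mass $1/n$ within each lookahead set (Theorem 1).
- We prove the root law. For a fixed MDP and all but finitely many targets, the certification cost as $H\to\infty$ is bounded, infinite, or $\Theta(H^{1/K})$ (Theorem 2). The law also holds for certified near-optimality (Corollary 1).
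- We bound the suboptimality against policies that recover from $K-1$ unexpected transitions, with only logarithmic dependence on the number of states (Theorem 3). For bounded lookahead sets and $K$ up to order $\log(H/(\tau\varepsilon))$, we match this bound up to logarithms (Theorem 4).

## 2 Backgrounds and Preliminaries

**Notations.** The MDP has $S$ states, $\Lambda$ state-action pairs, an initial state $s_0$, and known rewards $r(s,a)\in[0,1]$. The discount is $\gamma$ and $H=1/(1-\gamma)\ge2$. Under transitions $q$, a policy $\pi$ has normalized value
$$V_q^\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big]\in[0,1].$$
Policies may be randomized and history dependent. We write $V_q^\star$ for the optimal value and omit the argument when it is $s_0$. For distributions, TV is total variation distance and $\mathbf h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.

**Lookahead sets and data.** Each pair comes with a known set $L(s,a)$ of at most $b$ states. A *model* is a transition kernel $q$ with each $q(\cdot|s,a)$ supported on $L(s,a)$. We assume that the true kernel $p$ is a model. This is a one-step form of the containment condition of Wang et al. [2024], imposed at all pairs. Taking $L(s,a)$ to be the whole state space expresses ignorance.

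A *surprise* is a transition allowed by $L$ that has probability zero under $p$. The learner is not told which transitions are surprises. It receives $N(s,a)\ge0$ independent draws from $p(\cdot|s,a)$ for each pair, with empirical distribution $\widehat p$.

**Pessimism as certification.** Throughout, $\delta\in(0,1/10]$ and $\ell=\ln(2b\Lambda/\delta)$.

**Definition 1 (Valid Certifier).** *A certifier maps data to a policy $\pi'$ and a number $v'$. It is valid if, for every model $q$, data from $q$ give $V_q^{\pi'}\ge v'$ with probability at least $1-\delta$.*

Our lower bounds hold for all valid certifiers, including those designed with $p$ in mind.

## 3 The Lookahead Interval MDP

LP-MDP applies lookahead only at pairs labelled uncertain. We apply it to the unresolved probability mass at *every* pair. The result is an interval MDP in the sense of Givan et al. [2000].

**Definition 2 (LI-MDP).** *If $N(s,a)=0$, let $\mathcal C(s,a)$ contain all distributions on $L(s,a)$. Otherwise let it contain those distributions $q$ on $L(s,a)$ with*
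$$\big|\sqrt{q(s')}-\sqrt{\widehat p(s'|s,a)}\big|\le\sqrt{\ell/N(s,a)}\quad\text{for all }s'.$$
*LI-MDP returns $\widehat v=\max_\pi\min_{q\in\mathcal C}V_q^\pi$ and a maximizing deterministic stationary policy $\widehat\pi$.*

The construction does not depend on the policy, and it takes no lookahead depth as input. We compare it with the following game.

**Definition 3 (Surprise Game).** *For radii $\eta(s,a)\in[0,\infty]$, let $\mathcal B(\eta)$ contain the models $q$ with $\mathrm{TV}(q(\cdot|s,a),p(\cdot|s,a))\le\eta(s,a)$ at every pair. Define*
$$W_H(\eta)=\max_\pi\min_{q\in\mathcal B(\eta)}V_q^\pi .$$

### 3.1 Theoretical Analysis

The estimation error of $\widehat p$ is typically of order $N^{-1/2}$. Our first theorem shows that only an error of order $1/N$ can be amplified by the horizon. Expressions such as $\kappa/N$ are read pair by pair, with $1/0=\infty$.

**Theorem 1 (Horizon-Free Characterization).** *For every $p$, $N$ and $H$:*

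*(a) LI-MDP is valid.*

*(b) With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,*
$$\widehat v\ge W_H(\kappa/N)-\varepsilon,\qquad \kappa=1024\,b\ell S^2/\varepsilon^2 .$$

*(c) Every valid certifier satisfies $\Pr_p\big[v'>W_H\big(1/(8\Lambda N)\big)\big]\le\delta+1/8$.*

*(d) Suppose some valid certifier with counts $N$ has $\Pr_p[v'\ge v]\ge1/2$. Then LI-MDP with counts at least $64\,b\ell\Lambda N$ has $\widehat v\ge v$ with probability at least $1-\delta$.*

No lower bound on the transition probabilities is assumed here.

Now fix $L$, $r$, $p$ and a set $D$ of covered pairs. Give $n$ samples to each pair in $D$ and none to the others. A scalar $\eta$ will denote radius $\eta$ on $D$ and radius $\infty$ elsewhere. Let $n^\star(H,v)$ be the least $n$ for which some valid certifier has $\Pr_p[v'\ge v]\ge1/2$.

**Theorem 2 (Root Law).** *There are numbers $w_1\ge w_2\ge\dots\ge w_S$, depending only on $(L,r,p,D,s_0)$, such that for fixed $v$ and $\delta$ and all sufficiently large $H$,*
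$$n^\star(H,v)=\begin{cases}\infty& v>w_1,\\ \Theta(H^{1/K})& w_{K+1}<v<w_K,\\ O(1)& v<w_S.\end{cases}$$
*In the last two cases, LI-MDP attains the stated order with success probability at least $1-\delta$. Moreover, for $\eta\in(0,1]$ and $1\le k\le S$,*
$$|W_H(\eta)-w_k|\le C\Big(\eta+H\eta^k+\frac1{H\eta^{k-1}}\Big),\tag{1}$$
*and the middle term can be omitted when $k=S$. Here $C=10(S/p_{\min})^S$, where $p_{\min}$ is the smallest positive transition probability on $D$, or $1$ if $D$ is empty.*

Thus, along $H=n^\alpha$, the best certifiable value tends to a step function of $\alpha$ that can jump only at integers. Equation (4) gives a finite formula for each $w_k$.

The law extends to policy certificates in the sense of Dann et al. [2019]. A *two-sided certifier* outputs $(\pi',v',v'')$. It is valid if, under every model $q$, we have $v'\le V_q^{\pi'}\le V_q^\star\le v''$ with probability at least $1-\delta$.

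**Corollary 1 (Certified Near-Optimality).** *In the setting of Theorem 2, there are numbers $g_1\le\dots\le g_S$ with the following property. For fixed $\varepsilon>0$ and large $H$, the least $n$ at which a valid two-sided certifier achieves $v''-v'\le\varepsilon$ with probability at least $1/2$ is*

- *infinite if $\varepsilon<g_1$;*
- *$\Theta(H^{1/K})$ if $g_K<\varepsilon<g_{K+1}$;*
- *$O(1)$ if $\varepsilon>g_S$.*

*If all pairs are covered, then $g_1=0$.*

The constants in Theorem 2 can be exponential in $S$. We next obtain polynomial constants under a condition that spells out what must be seen by looking ahead.

Fix a deterministic stationary policy $\pi$ and a model. Let $X_0$ be the set of states reachable from $s_0$. For $j\ge1$, let $X_j$ be the set of states reachable from $X_{j-1}\cup\bigcup_{s\in X_{j-1}}L(s,\pi(s))$. In other words, $X_j$ is what can be reached with at most $j$ surprises.

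**Definition 4 (Resilience).** *For $\sigma,\tau\in[1,H]$, the policy is $(K,\sigma,\tau)$-resilient in the model if:*

1. *its values at any two states of $X_{K-1}$ differ by at most $\sigma/H$;*
2. *from every state of $X_{K-1}$, the hitting time $T$ of $X_0$ satisfies $\mathbb E\sum_{t<T}\gamma^t\le\tau$.*

Nothing is required after the $K$-th surprise, which may be fatal. Every deterministic stationary policy is $(1,H,1)$-resilient.

**Theorem 3 (Performance Guarantee).** *Let $n\ge1$ and $\beta=4b\ell/n$. Let $\mathbb M$ be the set of models that agree with $p$ at all pairs with $N(s,a)\ge n$. With probability at least $1-\delta$, simultaneously for all $(K,\sigma,\tau)$ and all $\pi$ that are $(K,\sigma,\tau)$-resilient in every model of $\mathbb M$,*
$$V_p^{\widehat\pi}\ \ge\ \widehat v\ \ge\ \min_{p'\in\mathbb M}V_{p'}^\pi-8\sqrt{\sigma\beta}-\frac H\tau(80\tau\beta)^K .\tag{2}$$
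*In particular, suppose $\pi$ is $(K,\sigma,\tau)$-resilient in $p$ and $N(s,\pi(s))\ge n$ on $X_{K-1}$. Then $V_p^{\widehat\pi}\ge V_p^\pi-\varepsilon$ once*
$$n\ge1024\,b\ell\left(\frac\sigma{\varepsilon^2}+\tau\Big(\frac H{\tau\varepsilon}\Big)^{1/K}\right).\tag{3}$$

The first statement allows the policy to cross pairs with no data, as LP-MDP does. Taking $K=1$ and $\sigma=H$ in (3) gives the classical order $H/\varepsilon^2$, with a factor $b\ell$. At $K\ge\log(H/\varepsilon)$, the horizon disappears from the order of (3).

**Theorem 4 (Lower Bound).** *Let $\varepsilon\in(0,1/100]$, $\sigma,\tau\in[1,H]$ and $36^K\tau\varepsilon\le H$. Consider MDPs with at most $2K+3$ states, at most two actions per state, $b\le3$, and a $(K,\sigma,\tau)$-resilient optimal policy. Suppose a learner receives $n$ samples from every pair and returns an $\varepsilon$-optimal policy with probability at least $0.8$ on all these MDPs. Then*
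$$n\ge10^{-6}\left(\frac\sigma{\varepsilon^2}+\frac\tau K\Big(\frac H{\tau\varepsilon}\Big)^{1/K}\right).$$
*If the learner is not shown the lookahead sets, then $n\ge H/(72\varepsilon)$.*

This theorem does not ask the learner for a certificate. Its hypothesis implies $K\le\log_{36}(H/\varepsilon)$, so the gap to (3) is logarithmic.

### 3.2 Practical Implementation

LI-MDP is solved by iterating
$$V(s)\leftarrow\max_a\Big[(1-\gamma)r(s,a)+\gamma\min_{q\in\mathcal C(s,a)}\sum_{s'}q(s')V(s')\Big].$$
To compute the inner minimum, set each coordinate to its lower bound and assign the remaining mass to successors in increasing order of value. A sweep costs $O(\Lambda b\log(2b))$ operations, and $O(H\log(1/\varepsilon))$ sweeps give accuracy $\varepsilon$. Starting from $V=0$, the iterates increase, so each iterate is a valid certificate for its greedy policy. The cost does not depend on $K$.

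## 4 Examples

### 4.1 A Single Trap

With one policy and one failure state, the exponent is a shortest-path length.

**Proposition 1.** *Suppose each state has one action and all pairs are covered. Let $\mathbf e$ be a zero-reward state with $L(\mathbf e)=\{\mathbf e\}$. Suppose the true chain has exactly one other recurrent class $R$, which contains $s_0$ and has average reward $g>0$. Let $K<\infty$ be the fewest surprises on a lookahead path from $R$ to $\mathbf e$. Then $n^\star(H,v)=\Theta(H^{1/K})$ for every $v\in(0,g)$.*

The robot of Section 1 is an instance, so every positive integer $K$ occurs.

### 4.2 The Two Extremes

**Fatal surprises.** Suppose an absorbing zero-reward state belongs to every lookahead set, which expresses the P-MDP view of the unknown. Nature can move there with probability at least $\eta$ per step, so $W_H(\eta)\le1/(H\eta)$. Taking $\eta=H^{-2/3}$ in (1) gives $w_2=0$. Every target in $(0,w_1)$ therefore costs $\Theta(H)$ samples.

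**No surprises.** Suppose the lookahead sets are the exact supports and all pairs are covered. Lemma 2 below gives $W_H(\eta)\ge V_p^\star-4S\eta/p_{\min}$ for $\eta\le p_{\min}/2$. By Theorem 1(b), a number of samples polynomial in $S$, $\ell$, $1/p_{\min}$ and $1/\varepsilon$ then certifies $V_p^\star-\varepsilon$ at every horizon.

## 5 Related Works

**Model-Based Offline RL.** Our starting point is the lookahead set of Wang et al. [2024]. Their depth counts steps through an uncertain region. Ours counts surprises, with any number of other steps between them. Maximin planning over confidence sets is standard [Iyengar, 2005, Nilim and El Ghaoui, 2005, Uehara and Sun, 2022], and we claim no novelty for that algorithmic principle. Theorem 1(d) is a two-point argument in the manner of Donoho and Liu [1991].

**Horizon Dependence.** Chen et al. [2026] survey the known minimax rates. The closest statistical results are the span-based bounds. Zurek and Chen [2024] assume weak communication or bounded transient times for all policies. Zurek et al. [2025] assume a unichain target policy. Our comparator needs to recover only from $K-1$ surprises, and other policies are unrestricted. To our knowledge, the exponents $1/K$ and their universality are new.

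**Known Supports and Resilience.** Statistical model checking uses known transition graphs or lower bounds on probabilities [Ashok et al., 2019, Meggendorfer et al., 2024]. Recovery from a bounded number of faults is studied in controller synthesis [Huang et al., 2016, Neider et al., 2020], and Definition 4 is a stochastic relative of those notions. Counting the rare transitions on a failure path is classical in reliability simulation [Shahabuddin, 1994], where the probabilities are known.

**Perturbed Markov Chains.** Our proof of Theorem 2 uses the forest method of Freidlin and Wentzell [2012], also central to stochastic stability [Young, 1993]. Lemma 2 is a known type of bound [O'Cinneide, 1993, Solan, 2003]. The convexity of optimal forest costs is also classical, and we include its short proof. Our contribution is to turn these tools into matching statistical bounds for control.

## 6 Conclusion

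We have determined how the data needed to certify a policy scale with the horizon when lookahead sets are known. For a fixed finite MDP and all but finitely many targets, a finite, unbounded cost is always an integer root of the horizon. For resilient policies, each additional surprise that can be survived raises the order of the root by one. Extending the law to structured continuous state spaces is a natural next step.

## A Appendix

### A.1 Limitations

All guarantees require correct lookahead sets. Theorem 2 concerns a fixed MDP and excludes the finitely many targets $v=w_k$. Its constants are not uniform in $p$; Theorems 1 and 3 are the uniform statements. The instance-wise law concerns certified values, and we do not claim it for identifying a good policy without certifying its value. We have not optimized the dependence on $b$, and we report no experiments.

### A.2 Tools

**Fact 1** [Iyengar, 2005, Nilim and El Ghaoui, 2005]. *Let $\mathcal Q$ be a product of nonempty compact convex sets of distributions, one for each pair. There are a deterministic stationary $\pi$ and a model $q\in\mathcal Q$ with*
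$$V_q^\star=V_q^\pi=\min_{q'\in\mathcal Q}V_{q'}^\pi=\max_{\pi'}\min_{q'\in\mathcal Q}V_{q'}^{\pi'}.$$
*If each set is the convex hull of a finite list, then the minimum and maximum values of any deterministic stationary policy are attained with rows from those lists.*

A *forest* of a Markov chain $P$ assigns to each state at most one outgoing edge $e$ with $P(e)>0$, without creating a cycle or a loop. States with no outgoing edge are *roots*. Let $j(F)$ be the number of roots, and let $r(F)$ be the reward at the root reached from $s_0$. Put $\lambda=(1-\gamma)/\gamma\in[1/H,2/H]$.

**Fact 2** (Matrix-forest theorem; Chebotarev and Agaev, 2002). *The value of the chain at $s_0$ is the average of $r(F)$ over all forests, with weights $\lambda^{j(F)}\prod_{e\in F}P(e)$.*

This is the forest expansion of $\lambda(\lambda I+I-P)^{-1}=(1-\gamma)(I-\gamma P)^{-1}$.

**Fact 3.** *Suppose two random sequences have conditional laws at step $t$ that always satisfy $\mathbf h^2\le\beta_t$. Then their joint laws have $\mathrm{TV}\le\sqrt{\sum_t\beta_t}$.*

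Indeed, the Hellinger affinity $A$ of the joint laws is at least $1-\sum_t\beta_t/2$, and $\mathrm{TV}^2\le1-A^2\le2(1-A)$.

**Lemma 1.** *With probability at least $1-\delta$, we have $p\in\mathcal C$, and every $q\in\mathcal C$ satisfies $\mathbf h^2(q(\cdot|s,a),p(\cdot|s,a))\le4b\ell/N(s,a)$ at every pair.*

*Proof.* For one coordinate of a sampled pair, the Chernoff bound gives $\Pr[N\,\mathrm{kl}(\widehat p_i\|p_i)>\ell]\le2e^{-\ell}$. Also $(\sqrt{\widehat p_i}-\sqrt{p_i})^2\le\mathrm{kl}(\widehat p_i\|p_i)$. A union bound over at most $b\Lambda$ coordinates gives $p\in\mathcal C$. The triangle inequality then gives $|\sqrt{q_i}-\sqrt{p_i}|\le2\sqrt{\ell/N}$. Square and sum. □

We call this the *good event*.

**Lemma 2.** *Multiplying the edge weights in Fact 2 by factors in $[e^{-\theta},e^\theta]$ changes the average by at most $2S\theta$.*

*Proof.* A forest has fewer than $S$ edges. Each normalized weight therefore keeps at least a fraction $e^{-2S\theta}$ of its value. The two distributions on forests are within TV distance $1-e^{-2S\theta}\le2S\theta$. □

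**Lemma 3.** *Let $p,q$ be distributions on a set $L$ with $\mathbf h^2(p,q)\le\beta$, and let $\theta\in(0,1]$. There is a distribution $q'$ on $L$ with $\mathrm{TV}(q',p)\le4\beta/\theta^2$ and $e^{-4\theta}q_i\le q_i'\le e^{4\theta}q_i$ for all $i$.*

*Proof.* Let $B=\{i:\sqrt{q_i}\notin[e^{-\theta}\sqrt{p_i},e^\theta\sqrt{p_i}]\}$. On $B$,
$$|\sqrt{p_i}-\sqrt{q_i}|\ge(1-e^{-\theta})\max(\sqrt{p_i},\sqrt{q_i})\ge\tfrac\theta2\max(\sqrt{p_i},\sqrt{q_i}).$$
Hence $p(B),q(B)\le4\beta/\theta^2$. If $p(B^c)=0$, take $q'=q$. Otherwise take $q'=q$ on $B$ and $q'=cp$ on $B^c$, where $c=q(B^c)/p(B^c)\in[e^{-2\theta},e^{2\theta}]$. The ratio bounds follow. Finally, $\sum_i\min(p_i,q_i')\ge\min(p(B^c),q(B^c))$, which gives the TV bound. □

### A.3 Proof of Theorem 1

**(a)** On the good event, $p\in\mathcal C$, so $V_p^{\widehat\pi}\ge\widehat v$. This holds whichever model is true.

**(b)** Work on the good event and take any $q\in\mathcal C$. Apply Lemma 3 at each sampled pair with $\theta=\varepsilon/(8S)$, and leave the other pairs unchanged. This gives $q'\in\mathcal B(\kappa/N)$. By Lemma 2, every deterministic stationary policy has values within $8S\theta=\varepsilon$ under $q$ and $q'$. Therefore
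$$|V_q^\star-V_{q'}^\star|\le\varepsilon.$$
By Fact 1, we may choose $q$ with $V_q^\star=\widehat v$. Since $V_{q'}^\star\ge W_H(\kappa/N)$, the claim follows.

**(c)** Let $\eta=1/(8\Lambda N)$. By Fact 1, some $q\in\mathcal B(\eta)$ has $V_q^\star=W_H(\eta)$. Validity gives $\Pr_q[v'>V_q^\star]\le\delta$. The data laws under $p$ and $q$ are within TV distance $\sum_{s,a:\,N(s,a)>0}N(s,a)\eta(s,a)\le1/8$.

**(d)** Suppose a model $q$ satisfies $\mathbf h^2(q,p)\le1/(16\Lambda N)$ at every pair. By Fact 3, the data laws with counts $N$ are within TV distance $1/4$. Thus $\Pr_q[v'\ge v]\ge1/4>\delta$, and validity forces $V_q^\star\ge v$.

With the larger counts, Lemma 1 shows that every $q\in\mathcal C$ satisfies this condition on the good event. Fact 1 then gives $\widehat v\ge v$. □

### A.4 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Step 1: reduction to finitely many chains.** If $\eta>p_{\min}/2$, then (1) is trivial. So assume $\eta\le p_{\min}/2$.

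At a pair in $D$, the allowed rows form the convex hull of
$$p(\cdot|s,a)+\eta(\mathbf 1_y-\mathbf 1_x),\qquad x\in\operatorname{supp}p(\cdot|s,a),\quad y\in L(s,a).$$
To see this, write any allowed row as a transport of mass at most $\eta$, and pad the transport with terms $x=y$. At a pair outside $D$, the allowed rows form the convex hull of the point masses on $L(s,a)$.

Let $\nu$ select one generator at each pair. The set of selections does not depend on $\eta$ or $H$. By Fact 1,
$$W_H(\eta)=\max_\pi\min_\nu V(P_\eta^{\pi,\nu}),$$
where $\pi$ is deterministic and stationary, and $P_\eta^{\pi,\nu}$ is the resulting chain.

Fix $\pi$ and $\nu$, and drop the superscripts. Every edge of $P_\eta$ has one of two types:

- An *ordinary* edge has $P_0(e)\ge p_{\min}$ and $|P_\eta(e)-P_0(e)|\le\eta$.
- A *surprise* edge has $P_\eta(e)=\eta$ and $P_0(e)=0$.

For a forest $F$, let $d(F)$ count its surprise edges. Let $c(F)\in[p_{\min}^S,1]$ be the product of $P_0(e)$ over its ordinary edges. By Lemma 2, $V(P_\eta)$ is within $4S\eta/p_{\min}$ of the average of $r(F)$ under the weights
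$$\lambda^{j(F)}\eta^{d(F)}c(F).$$

**Step 2: convexity.** Let $d_j$ be the least value of $d(F)$ among forests with $j$ roots. Deleting an edge adds a root. Hence $d_j$ is finite and nonincreasing on an interval $j_{\min}\le j\le S$. We claim that
$$2d_j\le d_{j-1}+d_{j+1}\qquad(j_{\min}<j<S).$$

Take minimizing forests $F$ and $G$ with $j+1$ and $j-1$ roots. Some tree of $F$, with vertex set $Z$, contains no root of $G$. Exchange the outgoing edges of the vertices of $Z$ between the two forests.

- The first new graph follows $G$ on $Z$ and $F$ elsewhere. A path starting in $Z$ leaves $Z$ and never returns. So the graph is a forest, and it has lost one root.
- The second follows $F$ on $Z$ and $G$ elsewhere. A path that enters $Z$ ends at the root of $Z$. So this graph is also a forest, and it has gained one root.

Both have $j$ roots, and together they use the same edges as before. This proves the claim.

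The differences $\Delta_j=d_{j-1}-d_j$, for $j>j_{\min}$, are therefore nonincreasing *integers* in $[0,S-1]$. Set $\Delta_{j_{\min}}=\infty$.

**Step 3: the leading forests.** For $1\le k\le S$, let $j_k$ be the largest $j$ with $\Delta_j\ge k$. Call $F$ *$k$-leading* if $j(F)=j_k$ and $d(F)=d_{j_k}$. These are exactly the forests that minimize $d(F)+(k-\frac12)j(F)$. Define
$$w_k(\pi,\nu)=\frac{\sum_{F\ k\text{-leading}}c(F)\,r(F)}{\sum_{F\ k\text{-leading}}c(F)},\qquad w_k=\max_\pi\min_\nu w_k(\pi,\nu).\tag{4}$$

Consider any other forest, with $j$ roots. By Step 2, the ratio of $\lambda^j\eta^{d(F)}$ to $\lambda^{j_k}\eta^{d_{j_k}}$ is at most
$$\begin{cases}(\eta^k/\lambda)^{j_k-j}&j<j_k,\\ \eta&j=j_k,\\ (\lambda/\eta^{k-1})^{j-j_k}&j>j_k.\end{cases}$$
Let $\rho=\max(\eta,\eta^k/\lambda,\lambda/\eta^{k-1})$. If $\rho\le1$, each of these ratios is at most $\rho$. There are at most $S^S$ forests, so the nonleading ones have relative total weight at most $(S/p_{\min})^S\rho$. Combining this with Step 1 gives
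$$|V(P_\eta^{\pi,\nu})-w_k(\pi,\nu)|\le5(S/p_{\min})^S\rho.\tag{5}$$
This also holds trivially when $\rho>1$. For $k=S$ we have $j_k=j_{\min}$, so the first case never occurs and $\eta^k/\lambda$ can be dropped from $\rho$.

Taking the max-min in (5) and using $\lambda\in[1/H,2/H]$ proves (1).

**Step 4: sample complexity.** With $\eta_k=H^{-1/(k-1/2)}$, equation (1) gives $W_H(\eta_k)\to w_k$. The radii $\eta_k$ increase with $k$, and $W_H$ is nonincreasing in the radius. Hence $w_k\ge w_{k+1}$.

Suppose $w_{K+1}<v<w_K$.

*Upper bound.* Put $\varepsilon=(w_K-v)/2$ and $\eta=(c/H)^{1/K}$, where $c=\varepsilon/(2C)$. By (1) with $k=K$,
$$W_H(\eta)\ge w_K-C(\eta+c+\eta/c)\ge w_K-\varepsilon$$
for large $H$. Theorem 1(b) gives $\widehat v\ge v$ with probability at least $1-\delta$ whenever $n\ge\kappa/\eta$. This threshold is $O(H^{1/K})$.

*Lower bound.* Put $\eta=(c'/H)^{1/K}$, where $c'=2C/(v-w_{K+1})$. By (1) with $k=K+1$,
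$$W_H(\eta)\le w_{K+1}+C(\eta+c'\eta+1/c')<v$$
for large $H$. If $n\le1/(8\Lambda\eta)$, Theorem 1(c) bounds the success probability by $\delta+1/8<1/2$. Thus $n^\star=\Omega(H^{1/K})$.

If $v<w_S$, repeat the upper bound with a small constant $\eta$, using (1) for $k=S$ without the middle term.

If $v>w_1$, equation (1) gives $W_H(\eta)\le w_1+3C/H$ for all $\eta\le H^{-2}$. For large $H$ this is below $v$, and the lower bound applies to every $n$. □

**Proof of Corollary 1.** Define
$$\overline W_H(\eta)=\max_{q\in\mathcal B(\eta)}V_q^\star,\qquad \overline w_k=\max_{\pi,\nu}w_k(\pi,\nu).$$
By (5), these also satisfy (1). As in Step 4, $\overline w_k$ is nondecreasing in $k$. Put $g_k=\overline w_k-w_k$. Then $\overline W_H(\eta)-W_H(\eta)$ approximates $g_k$ with twice the error in (1).

For the upper bounds, add $v''=\max_{q\in\mathcal C}V_q^\star$ to the output of LI-MDP. The result is valid on the good event. The proof of Theorem 1(b) shows that the interval has width at most
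$$\overline W_H(\kappa/n)-W_H(\kappa/n)+2\varepsilon',$$
where $\kappa$ is computed with accuracy $\varepsilon'$.

For the lower bounds, suppose $n\le1/(8\Lambda\eta)$. Apply the proof of Theorem 1(c) to the models attaining $W_H(\eta)$ and $\overline W_H(\eta)$. Under $p$, any valid interval contains both numbers with probability at least $1-2(\delta+1/8)>1/2$.

The choices of $\eta$ in Step 4, with adjusted constants, now give the three cases. If all pairs are covered, $\overline W_H(\eta)-W_H(\eta)\to0$ as $\eta\to0$ for each $H$. Hence $g_1\le2C/H$ for every $H$, so $g_1=0$. □

**Proof of Proposition 1.** Fix $\nu$. The true chain has two recurrent classes, so it has a surprise-free forest with two roots. Thus $d_j=0$ for $j\ge2$.

The state $\mathbf e$ is a root of every forest. A one-root forest therefore contains a path from $R$ to $\mathbf e$, so $d_1\ge K$, where possibly $d_1=\infty$. Equality holds for some $\nu$. To see this, activate the surprises on a simple path attaining $K$, and attach all other states to that path by ordinary edges.

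For $k\le d_1$, the leading forests are the surprise-free forests with two roots. Hence $w_k(\nu)=w_1(\nu)$. This equals $g$, as seen by letting $\eta\to0$ and then $H\to\infty$ in (5). For $k>d_1$, the only root is $\mathbf e$, so $w_k(\nu)=0$.

Thus $w_K=g$ and $w_{K+1}=0$, and Theorem 2 applies. □

### A.5 Proof of Theorem 3

The key step is a simulation lemma in which the horizon multiplies only the $K$-th power of the error.

**Lemma 4 (Lookahead Simulation Lemma).** *Let $P$ and $Q$ be the chains of a deterministic stationary policy in two models, with $\mathbf h^2(P(s,\cdot),Q(s,\cdot))\le\beta$ for all $s$. If the policy is $(K,\sigma,\tau)$-resilient in the first model, then*
$$|V_Q(s_0)-V_P(s_0)|\le8\sqrt{\sigma\beta}+\frac H\tau(80\tau\beta)^K.$$

*Proof.* The bound is trivial if $80\tau\beta>1$, so assume $80\tau\beta\le1$. Let $X=X_{K-1}$, defined using $P$. Let $T_{\rm out}$ be the first time outside $X$.

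*Before leaving $X$.* Modify both chains by making every state outside $X$ absorbing, with reward $V_P(s_0)$. Call the resulting chains $\widetilde P,\widetilde Q$ and the rewards $\widetilde r$.

The set $X$ is closed under $P$. So the value $u$ of $\widetilde P$ equals $V_P$ on $X$ and $V_P(s_0)$ elsewhere. Its range has length at most $\sigma/H$.

For $m=\lceil\sigma\rceil$, consider
$$\Phi=(1-\gamma)\sum_{t<m}\gamma^t\widetilde r(s_t)+\gamma^mu(s_m).$$
Its range has length at most $(m+\sigma)/H$, and its mean under $\widetilde P$ from state $s$ is $u(s)$. By Fact 3, the $m$-step Bellman operator of $\widetilde Q$ moves $u$ by at most $\sqrt{m\beta}\,(m+\sigma)/H$ in sup norm.

That operator is a $\gamma^m$-contraction, and $1/(1-\gamma^m)\le1+H/m$. Using $\sigma\le m\le2\sigma$ and $\sigma\le H$,
$$\|V_{\widetilde Q}-u\|_\infty\le\sqrt{m\beta}\Big(\frac{m+\sigma}H+\frac{m+\sigma}m\Big)\le5\sqrt{2\sigma\beta}\le8\sqrt{\sigma\beta}.$$
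Moreover, $|V_Q(s_0)-V_{\widetilde Q}(s_0)|\le\mathbb E_Q\gamma^{T_{\rm out}}$. It remains to bound this expectation.

*Recovery under $Q$.* Let $T$ be the first time in $X_0\cup X^c$, and now let $m=\lceil4\tau\rceil\le5\tau$. For $s\in X$, resilience gives $\gamma^mP_s(T>m)\le\tau/m\le1/4$. By Fact 3,
$$\gamma^mQ_s(T>m)\le\tfrac14+\sqrt{m\beta}\le\tfrac12.$$
The Markov property then gives $\gamma^{im}Q_s(T>im)\le2^{-i}$ for all $i\ge0$. Hence
$$\sum_{t\ge0}\gamma^tQ_s(T>t)\le2m\le10\tau.\tag{6}$$

*Leaving $X$.* Put $Y_j=X_j$ for $j<K$, and let $Y_K$ be the whole state space. For $j<K$, the set $Y_j$ is closed under $P$. The Hellinger bound therefore implies that $Q$ leaves $Y_j$ with probability at most $\beta$ per step. When it does, the lookahead sets force it into $Y_{j+1}$.

Define
$$\psi_j=\max_{s\in Y_j}\mathbb E_{Q,s}\big[\gamma^T\mathbf 1\{s_T\notin X\}\big],$$
so that $\psi_K\le1$. To end outside $X$, a path from $Y_j$ must leave $Y_j$ by time $T$. By (6) and the strong Markov property, $\psi_j\le10\tau\beta\,\psi_{j+1}$ for $1\le j<K$. Thus $\psi_1\le(10\tau\beta)^{K-1}$.

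A path from $s_0$ that leaves $X$ has a last visit to $X_0$ before doing so. It then moves into $Y_1\setminus X_0$ and reaches $X^c$ before returning to $X_0$. A union bound over the time of this visit gives
$$\mathbb E_Q\gamma^{T_{\rm out}}\le\sum_{t\ge0}\gamma^t\beta\psi_1\le H\beta(10\tau\beta)^{K-1}\le\frac H\tau(80\tau\beta)^K.\qquad\square$$

**Proof of Theorem 3.** Work on the good event and fix $q\in\mathcal C$. Let $p'$ equal $p$ at the pairs with at least $n$ samples, and equal $q$ elsewhere. Then $p'\in\mathbb M$, and Lemma 1 gives $\mathbf h^2(q,p')\le\beta$ at every pair.

Apply Lemma 4 to the chains of $\pi$ under $p'$ and $q$, and minimize over $q$. This proves (2), because $V_p^{\widehat\pi}\ge\widehat v\ge\min_{q\in\mathcal C}V_q^\pi$.

Now suppose that $N(s,\pi(s))\ge n$ on $X_{K-1}$. By induction on $j$, all models in $\mathbb M$ have the same sets $X_0,\dots,X_{K-1}$. They also have the same chain on $X_{K-1}$. So $\pi$ is resilient in all of them, with the same value $V_p^\pi$. Condition (3) makes each error term in (2) at most $\varepsilon/2$. □

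### A.6 Proof of Theorem 4

In each construction, the two actions at $s_0$ lead irreversibly to two components, one good and one bad. We compare the two MDPs obtained by exchanging the components.

Suppose the two actions differ in value by more than $2\varepsilon$. The suboptimalities of any policy in the two MDPs add up to this difference, so no policy is $\varepsilon$-optimal in both. If the data laws are also within TV distance $1/2$, the learner fails with probability at least $1/4$ on one of the MDPs. It suffices to verify these two conditions.

**The root term.** Each component has states $x_0,\dots,x_{K-1}$. These states and $s_0$ have reward 1. Write $x_K=\mathbf e$ for a shared absorbing state of reward 0. The lookahead sets are $L(x_j)=\{x_0,x_j,x_{j+1}\}$ for $j<K$.

In the good component, $x_0$ is absorbing. Each other $x_j$ moves to $x_0$ with probability $1/\tau$ and otherwise stays. The policy that enters this component is optimal, has value 1 throughout $X_{K-1}$, and is $(K,\sigma,\tau)$-resilient.

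In the bad component, $x_j$ moves to $x_{j+1}$ with probability $\eta$ and otherwise follows the good dynamics. We take
$$M=\tau\Big(\frac H{\tau\varepsilon}\Big)^{1/K},\qquad\eta=\frac{18}M.$$
The hypothesis $36^K\tau\varepsilon\le H$ gives $\eta\tau\le1/2$.

For $1\le j<K$, the discounted probability of moving from $x_j$ to $x_{j+1}$ before reaching $x_0$ is
$$\frac{\gamma\eta}{1-\gamma(1-\eta)(1-1/\tau)}\ge\frac{\gamma\eta}{1/H+\eta+1/\tau}\ge\frac{\eta\tau}6.$$
Start at $x_1$ and stop on reaching $\{x_0,\mathbf e\}$. Let $G$ and $G'$ be the discounted probabilities of stopping at $\mathbf e$ and at $x_0$. Then $G\ge(\eta\tau/6)^{K-1}$. The expected stopping time is at most $2\tau$, so $G+G'\ge1-2\tau/H$.

The value of the bad component at $x_0$ is $1-f$, where $f$ is the discounted probability of reaching $\mathbf e$. It satisfies
$$f=\gamma(1-\eta)f+\gamma\eta(G+G'f).$$
Put $z=\gamma H\eta G$. Since $2\eta\tau\le1$,
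$$f=\frac{\gamma\eta G}{1/H+\gamma\eta(1-G')}\ge\frac z{z+2},\qquad z\ge\frac{H\eta}2\Big(\frac{\eta\tau}6\Big)^{K-1}=9\cdot3^{K-1}\varepsilon\ge9\varepsilon.$$
The two actions at $s_0$ thus differ in value by $\gamma f\ge9\varepsilon/4.18>2\varepsilon$.

The two MDPs differ in $2K$ rows, each by TV distance at most $\eta$. Their data laws are within TV distance $2Kn\eta$, which is at most $1/2$ when $n\le M/(72K)$. Hence $n>M/(72K)$.

**The span term.** Each component now has two states $x,y$, both with lookahead set $\{x,y\}$, and is entered at $x$. The reward is $1/2$ at $x$ and 0 at $y$ and $s_0$. The chain moves from $y$ to $x$ with probability $1/\sigma$, and from $x$ to $y$ with probability $u/\sigma$. We take $u=1/2$ in the good component and $u=1/2+40\varepsilon$ in the bad one.

With $A=1+\lambda\sigma\in[1,3]$, Fact 2 gives
$$V(x)=\frac A{2(A+u)},\qquad V(y)=\frac1{2(A+u)}.$$
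For the optimal policy, $X_j=\{s_0,x,y\}$ for all $j$. Also $0\le V(x)-V(y)\le2\sigma/(3H)$ and $0\le V(x)-V(s_0)\le1/(2H)$. So this policy is $(K,\sigma,\tau)$-resilient.

The two actions differ in value by at least
$$\frac\gamma2\cdot\frac{40\varepsilon A}{(A+1/2)(A+1)}\ge\frac{15}7\varepsilon>2\varepsilon.$$
The KL divergence of the bad row from the good row is at most their $\chi^2$ divergence, which is at most $6400\varepsilon^2/\sigma$. Two rows are exchanged. Pinsker's inequality therefore bounds the TV distance of the data by $2\sqrt{3200\,n\varepsilon^2/\sigma}$. This is at most $1/2$ unless $n>\sigma/(51200\,\varepsilon^2)$.

Averaging the two lower bounds proves the first claim.

**Without lookahead sets.** Use the first construction with one state per component and $\eta=18\varepsilon/H$. Give the good state the lookahead set $\{x_0\}$ and the bad state the set $\{x_0,\mathbf e\}$. The optimal policy has no surprises, so it is $(K,\sigma,\tau)$-resilient for every $K$.

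A learner that is not shown these sets sees only the data. The calculation for the root term, with $K=1$ and $\tau=1$, then gives $n\ge H/(72\varepsilon)$. □
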